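# The Price of Robustness in the Kidney Exchange Problem with Full Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kidney exchange plan can be judged by the number of transplants it proposes, or by the number of its patients who can still be transplanted after the worst admissible set of failures. We determine exactly how far the two criteria can be reconciled under the full recourse policy of Glorie, Carvalho, Constantino, Viana and Klimentova. We consider unweighted pools with cycles of at most $k$ pairs, no altruistic donors and an arbitrary failure budget. Every instance has a plan attaining both a fraction $\alpha$ of the robust optimum and a fraction $\beta$ of the deterministic optimum if and only if $\alpha\le 1/k$ or $\beta\le 1/(k-1)$. Each of these guarantees is obtained by giving one criterion absolute priority, so in the worst case no compromise helps. The main contribution is a family of instances proving this for every $k\ge3$. Their robust optimum is linear in the size of the pool, and about a $1/k$ fraction of the pairs may fail. For smaller budgets, we determine the worst loss of transplants caused by robust optimality up to a factor $1-(k-1)^{-2}$.

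**Keywords:** Kidney exchange; Robust optimization; Price of robustness.

## 1 Introduction

In a kidney exchange program, patients with willing but incompatible donors trade donors along cycles of at most $k$ pairs. A selected cycle is cancelled if one of its pairs withdraws or a late test reveals an incompatibility. In [7], the authors protect patients against such events through robust optimization. Under their most flexible policy, *full recourse*, the program announces a plan, an adversary causes up to $b$ failures, and the program selects new cycles. The aim is to transplant as many of the originally selected patients as possible in the worst case.

A program considering this policy needs to know how many transplants it gives up when nothing fails. The question is raised in [7, Section 3.3], where it is shown that nothing is lost for $k=2$. For $k=3$, that section proposes examples in which the robust plan has two thirds of the maximum size. In the experiments of [7], the robust plan has maximum size in all runs but one. One might therefore hope for a general guarantee, at least after conceding a little robustness.

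In this work we find the best possible guarantee for unweighted pools without altruistic donors. Two bounds are readily obtained. A plan of maximum size has at least $1/k$ of the optimal robust value, and some robust optimal plan has at least $1/(k-1)$ of the maximum size. We show that no plan need improve on both. For every $k\ge3$ and $\varepsilon>0$ we construct instances in which each plan has either at most $1/k$ of the optimal robust value or at most $1/(k-1)+\varepsilon$ of the maximum size.

With three-way exchanges, for example, keeping more than one third of the attainable protection can cost almost half of the transplants. The obstruction concerns the existence of plans, so it applies to every algorithm, weighted objective and tie-breaking rule. These instances have a large failure budget, but a loss proportional to the budget persists at every smaller failure rate.

Section 2 reviews related work. Section 3 defines the model, states the main results and proves the two guarantees. The construction occupies Section 4. Section 5 treats small budgets and compares full with simple recourse, and Section 6 lists what remains open. Two proofs are given in the Appendix.

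## 2 Robustness and efficiency in kidney exchange: an overview

The term *price of robustness*, for the nominal value sacrificed by a robust solution, comes from [3]. Robust kidney exchange without recourse was studied in [8], and the models considered here were introduced in [7]. Faster exact methods and further recourse policies were developed in [4] and [9], and the latter also allows separate budgets for vertices and arcs. These works focus on solving the models. A general survey is given in [2]. To the best of our knowledge, the worst-case relation between the robust and deterministic objectives under full recourse had not been determined for any $k\ge3$.

Efficiency losses have been quantified for other requirements. In [6], the requirement is priority for highly sensitized patients. Closest to our work is [1], which studies individual rationality for hospitals. Its authors prove that a plan whose set of covered pairs is maximal under inclusion has at least $1/(k-1)$ of the maximum size, and that this ratio is tight. Proposition 2 below is their inequality applied to robust plans, and we include a proof for completeness.

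Tightness in the robust model does not follow from [1]. A small plan is more robust than a large one only if its patients lie on many alternative cycles, and such cycles usually allow the plan to be enlarged without dropping anyone. Section 3.2 illustrates this difficulty, and Section 4 overcomes it.

## 3 Robust and deterministic optima

In this section we fix the model, separate the two objectives on a small pool, and state the exact trade-off between them.

### 3.1 Robust exchange model

An *instance* consists of a compatibility digraph $D=(V,A)$ and a failure budget $b$. All vertices are patient-donor pairs. An *exchange cycle* is a directed cycle with between $2$ and $k$ vertices. A *plan* $x$ is a set of vertex-disjoint exchange cycles, and $V(x)$ is the set of vertices it covers. We write $Z^D(x)=|V(x)|$ and $Z^D=\max_x Z^D(x)$.

If the vertices of $U\subseteq V$ fail, the full recourse value of $x$ is
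$$R(x,U)=\max\{|V(x)\cap V(x')| : x' \text{ is a plan in } D-U\}.$$
The robust value of $x$ and the robust optimum are
$$R(x)=\min_{|U|\le b}R(x,U),\qquad Z^*=\max_x R(x).$$

The homogeneous failure model of [7] also lets the adversary spend the budget on arcs. This gives the same values, because deleting an end of an arc destroys every cycle through that arc. Note also that
$$V(x)\subseteq V(x')\quad\Longrightarrow\quad R(x)\le R(x').\tag{1}$$

**Definition 1** For $\alpha,\beta\in[0,1]$, an *$(\alpha,\beta)$-plan* is a plan $x$ with $R(x)\ge\alpha Z^*$ and $Z^D(x)\ge\beta Z^D$.

### 3.2 A small separating example

Example 2 of the October 2018 version of [7] is meant to show that a $(1,1)$-plan need not exist under full recourse. As described in its text, however, vertices $1,2,3,4$ are pairwise joined by 2-cycles. The cycle $(1,4)$ can then be added to the cycles $(2,6,5)$ and $(3,7,8)$. The resulting plan covers all eight vertices and, by (1), is optimal for both objectives. The intended conclusion is nevertheless correct.

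**Example 1** Let $k=3$ and $b=1$. Join consecutive vertices of the pentagon $1,2,3,4,5$ by 2-cycles. Add the arc $1\to4$ and the paths $2\to6\to1$ and $4\to7\to3$. The exchange cycles are the five 2-cycles together with $(1,4,5)$, $(1,2,6)$ and $(3,4,7)$.

The plan $\{(1,4,5),(2,3)\}$ has robust value $4$, since any four vertices of the pentagon are covered by two 2-cycles. The only plan of maximum size is $y=\{(1,2,6),(3,4,7)\}$, and $R(y,\{1\})=3$. Hence there is no $(1,1)$-plan.

### 3.3 The exact trade-off

**Theorem 1** *Let $k\ge2$ and $\alpha,\beta\in[0,1]$. In the model of Section 3.1, every instance has an $(\alpha,\beta)$-plan if and only if $\alpha\le1/k$ or $\beta\le1/(k-1)$.*

Sufficiency follows from the next two propositions.

**Proposition 1** *Every plan of maximum size is a $(1/k,1)$-plan.*

**Proof.** Let $y$ have maximum size and let $|U|\le b$. Some plan in $D-U$ covers at least $Z^*$ vertices, so it has at least $Z^*/k$ cycles. Each of these meets $V(y)$, as it could otherwise be added to $y$. Thus $R(y,U)\ge Z^*/k$. □

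**Proposition 2** *A largest plan among those of robust value $Z^*$ is a $(1,1/(k-1))$-plan.*

**Proof.** Let $x$ be such a plan and let $y$ have maximum size. Form a bipartite multigraph whose nodes are the cycles of $x$ and of $y$, with one edge for each vertex covered by both plans. Consider a connected component, with sides $x_0\subseteq x$ and $y_0\subseteq y$.

If $V(x_0)\subseteq V(y_0)$, then replacing $x_0$ by $y_0$ in $x$ gives a plan of robust value $Z^*$, by (1). The choice of $x$ implies $|V(y_0)|\le|V(x_0)|$.

Otherwise the component has at most $|V(x_0)|-1$ edges, so connectivity gives $|x_0|+|y_0|\le|V(x_0)|$. Therefore
$$|V(y_0)|\le k|y_0|\le k|V(x_0)|-k|x_0|\le(k-1)|V(x_0)|.$$
Summing over the components yields $Z^D\le(k-1)Z^D(x)$. □

The plan in Proposition 2 is the one sought by the tie-breaking refinement of [7, Section 5].

For $k=2$ the condition of Theorem 1 always holds. For $k\ge3$ its necessity follows from our main result, applied with $\varepsilon<\beta-1/(k-1)$.

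**Theorem 2** *For every $k\ge3$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every integer $r\ge1$ there is an instance with at most $Cr$ vertices, with $b\le(1/k+\varepsilon)Z^D$ and $Z^*=kr$, in which every plan $x$ satisfies*
$$R(x)\le r\qquad\text{or}\qquad Z^D(x)\le\Big(\frac1{k-1}+\varepsilon\Big)Z^D .$$

## 4 Building pools that admit no compromise

In this section we prove Theorem 2. Most of the pool consists of *tracks*, each of which can be covered in a small way or in a large way. A *lock* at the start of each track exposes a plan to attack unless the plan begins the track in the small way. To switch to the large way later, the plan must leave a particular kind of vertex uncovered.

*Probes* and a *selector* let the adversary collect $k-1$ such uncovered vertices, from unrelated tracks, and leave only recourse cycles that contain a single planned patient. Finally, *reserves* make the small plan easy to repair. They are too few to help enlarge it noticeably.

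### 4.1 The construction

Fix $k\ge3$, $r\ge1$ and a large integer $L\ge k$. Constants in $O(\cdot)$ depend only on $k$. If $P$ is a directed path, $(g,P)$ denotes the cycle that goes from $g$ along $P$ and back to $g$. Similar expressions are read in the same way.

A *position* is a pair $(j,i)\in\{1,\dots,L\}^2$, and positions are ordered lexicographically. Let $J_1,\dots,J_m$ be all the sets of $k-1$ positions, and put $T=2kmr$. The digraph $D$ has exactly the vertices and arcs described below.

**Locks.** A *lock on a vertex $g$* consists of a new vertex $q$ and two paths $P,P'$ of $k-1$ new vertices each, with first vertices $p,p'$. We add the arcs of the cycles
$$(g,P),\qquad(q,P),\qquad(q,P'),\qquad(p,p').$$
The vertex $g$ is not part of the lock.

**Tracks.** A *track* has vertices $u_1,v_1,\dots,u_L,v_L$, a lock on $u_1$, and the $k$-cycles
$$X_i=(v_i,u_{i+1},H_i)\ \ (i<L),\qquad X_L=(v_L,H_L),\qquad Y_i=(u_i,v_i,E_i)\ \ (i\le L).$$
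The paths $H_i$ and $E_i$ consist of $k-2$ new vertices each, except that $H_L$ has $k-1$. The vertices of the $H_i$ are *hubs*, and the cycles $Y_i$ are *links*.

**Blocks.** A *block* consists of $L$ tracks and one more vertex $c$, its *probe*, with a lock on $c$. The vertices $u_i,v_i$ and the link $Y_i$ of the $j$-th track have position $(j,i)$. Inside a block, each $v$-vertex has an arc to every $v$-vertex of later position, and arcs to and from the probe. There are $N$ blocks, with $N$ specified below.

**Selector.** The *selector* $W$ is the disjoint union of classes $W_1,\dots,W_m$ of $T$ new vertices each. Let $O_s$ consist of the classes $W_t$ with $t>s$, together with the $u$-vertices of all blocks whose position is in $J_s$. We add all arcs from $W_s$ to $O_s$.

**Reserves.** A *reserve* consists of $2mT$ disjoint paths of new vertices, and has a set of sources and a set of targets. Each source has an arc to the first vertex of each path. The last vertex of each path has an arc to each target. There are $m+3$ reserves:

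| Reserve | Vertices per path | Sources | Targets |
|---|---|---|---|
| hub reserve | $k-1$ | all hubs | all hubs |
| link reserve | $k-2$ | all $v$-vertices | all $u$-vertices |
| lock reserve | $1$ | last vertices of all paths $P$ | all vertices $p$ |
| selector reserve $s$, for $1\le s\le m$ | $k-2$ | $O_s$ | $W_s$ |

The vertices of the selector and of the reserves are called *global*. Each global vertex $z$ receives a cycle $(z,H_z)$, where $H_z$ is a path of $k-1$ new hubs. These hubs are also sources and targets of the hub reserve.

**Pendant cycles.** Each hub and each probe lies on its own *pendant cycle*, a $k$-cycle whose other $k-1$ vertices are new. These new vertices and the vertices of the paths $E_i$ are called *extra*. A pendant cycle belongs to the track or block of its hub or probe, if there is one.

Let $\gamma$ be the number of global vertices, and set $N=k^2\gamma L$. At most $k^2\gamma=N/L$ vertices lie outside the blocks. Since $\gamma/r$ depends only on $k$ and $L$, so does $|V|/r$.

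**Budget.** The pendant cycles, the links and the locks are called *cells*. The cells, the selector and the reserves partition $V$. A lock has *quota* $2$, and every other cell has quota $1$. Let $\tau$ be $(m-1)T$ plus the sum of all quotas, and set
$$b=\tau-r.$$

A track has $L$ links and $(k-2)L+1$ hubs. It has $kL+2k$ vertices that are not extra, and $k(k-2)L+k-1$ that are. The links and pendant cycles form a plan. It follows that
$$Nk(k-1)L^2\le Z^D\le|V|=N\big(k(k-1)L^2+O(L)\big),\qquad b=N\big((k-1)L^2+O(L)\big).\tag{2}$$

### 4.2 Exchange cycles and worst case scenarios

For $1\le s\le m$, let $U_s^0$ consist of all hubs, all classes $W_t$ with $t\ne s$, all $u$-vertices with position in $J_s$, and all $v$-vertices with position outside $J_s$. The next lemma rules out unintended short cycles. It is proved in Appendix 7.1.

**Lemma 1**

*(a) The only exchange cycle through an extra vertex is its link or pendant cycle.*

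*(b) An exchange cycle that meets a lock on $g$ is $(q,P')$, or $(p,p')$, or $(z,P)$ where $z$ is $q$, $g$ or a vertex of the lock reserve.*

*(c) An exchange cycle that meets a block and contains no global vertex, lock vertex or probe is a cycle $X_i$, a link, or the pendant cycle of a hub.*

*(d) An exchange cycle of $D-U_s^0$ that meets no lock is either the pendant cycle of a probe, or consists of a probe and $v$-vertices of its block with positions in $J_s$.*

Let $U_s$ be obtained from $U_s^0$ by adding all probes and the vertices $p,p'$ of all locks. Then $|U_s|=\tau$, and by (b) and (d) the set $U_s$ meets every exchange cycle.

The adversary may therefore *spare* any $r$ vertices of $U_s$ and delete the other $b$. Every remaining exchange cycle then contains a spared vertex, so a recourse plan has at most $r$ cycles. In particular,
$$Z^*\le kr.\tag{3}$$

### 4.3 A plan of robust value $kr$

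Let $S$ be the set of vertices that are not extra. Let $x^\circ$ consist of all cycles $X_i$, the cycles $(g,P)$ and $(q,P')$ of all locks, and all cycles $(z,H_z)$. This is a plan, and $V(x^\circ)=S$.

Fix $U\subseteq V$. Say that a vertex, path or cycle *survives* if it avoids $U$. A cell of quota $a$ that contains $e$ vertices of $U$ has *deficit* $\max(a-e,0)$ and *excess* $\max(e-a,0)$. We use the following quantities:

- $f$ is the total deficit of the cells;
- $w$ is their total excess plus the number of reserve vertices in $U$;
- $\sigma=(m-1)T-|U\cap W|$, so that $T+\sigma$ selector vertices survive.

Counting $U$ over the partition of $V$ gives
$$\tau-|U|=f+\sigma-w.\tag{4}$$

A pendant cycle or link with positive deficit survives and contains a vertex of $S$. In a lock with positive deficit, one of $(q,P)$, $(q,P')$ and $(p,p')$ survives, because no vertex lies on all three. That cycle contains at least two vertices of $S$. Taking one surviving cycle from each cell with positive deficit shows that
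$$R(x^\circ,U)\ge f.\tag{5}$$

**Lemma 2** *$R(x^\circ)=Z^*=kr$.*

**Proof.** Let $|U|\le b$. By (3), it suffices to show that $R(x^\circ,U)\ge kr$. By (5) we may assume $f<kr$. From (4) we have $f+\sigma-w\ge r$, and hence
$$\sigma>-kr,\qquad w<kr+(m-1)T.$$
The second inequality shows that at least $r$ paths survive in every reserve. The first shows that more than $T-kr\ge mr$ selector vertices survive. Fix a class $W_s$ with at least $r$ survivors.

A *seed* is a surviving object of one of the following kinds:

- a hub, the arc $u_i\to v_i$ of a link, the path $P$ of a lock, or an arc from some $W_t$ to $O_t$;
- the cycle $(q,P')$ of a lock, or the cycle formed by a probe and the $k-1$ $v$-vertices of its block with positions in $J_s$, taken in increasing order.

A seed of the first kind forms a $k$-cycle inside $S$ with any path of the corresponding reserve. A seed of the second kind is already such a cycle. Seeds contain no reserve vertices, so it is enough to find $r$ disjoint seeds.

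Call a surviving vertex a *partner* if it lies in $W\setminus W_s$ or is a $u$-vertex with position in $J_s$. A partner forms a seed with any survivor of $W_s$. If there are at least $r$ partners, we are done. Otherwise, take the following seeds, which are pairwise disjoint:

1. Every partner, paired with its own survivor of $W_s$.
2. The hub of every hub's pendant cycle that has positive deficit.
3. The arc $u_i\to v_i$ of every link with positive deficit and position outside $J_s$.
4. For every lock with deficit $e$, exactly $e$ of the two objects $P$ and $(q,P')$. These partition the lock, so at least $e$ of them survive.
5. The cycle through every probe whose pendant cycle has positive deficit, provided that the $v$-vertices of its block with positions in $J_s$ all survive.

At least $\sigma$ partners lie in $W\setminus W_s$. A link with positive deficit and position in $J_s$ supplies its $u$-vertex as a partner. Thus each unit of deficit has its own seed, except for the probes rejected in item 5.

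For each rejected probe, choose a link of its block whose position is in $J_s$ and whose $v$-vertex is in $U$. This link has no deficit. Either its $u$-vertex survives and is a partner not yet counted, or the link has positive excess. The chosen links are distinct, so the second case occurs at most $w$ times. We obtain at least $f+\sigma-w\ge r$ disjoint seeds. □

### 4.4 Large plans are fragile

**Lemma 3** *If $R(x)>r$, then $Z^D(x)\le N\big(kL^2+O(L)\big)$.*

**Proof.** We proceed in three steps.

*Step 1: almost all locks are closed.* Call a lock on $g$ *closed* if $(g,P)\in x$. Call it *weak* if it is not closed and $x$ contains no cycle $(z,P)$ with $z$ in the lock reserve. In each weak lock we choose one vertex, using Lemma 1(b).

- If $(q,P')\in x$, choose $p$. In this case $x$ contains neither $(q,P)$ nor $(p,p')$, so it covers no vertex of $P$. Every exchange cycle through $p$ that avoids $p'$ has the form $(z,P)$, and thus has at most one vertex in $V(x)$.
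- If $(q,P')\notin x$, choose $p'$. The only exchange cycle through $p'$ that avoids $p$ is $(q,P')$. Among its vertices, $x$ can cover only $q$, using $(q,P)$, or $p'$, using $(p,p')$. These two cycles share $p$, so again at most one vertex is in $V(x)$.

Suppose there are $r$ weak locks, and spare their chosen vertices in $U_1$. A recourse plan then has at most $r$ cycles, each with at most one vertex in $V(x)$. This contradicts $R(x)>r$, so fewer than $r$ locks are weak.

Call a block *spoiled* if it contains a weak lock or meets a cycle of $x$ that contains a global vertex. At most $r+(k-1)\gamma$ blocks are spoiled. In every other block, all locks are closed.

*Step 2: few blocks have many uncovered $v$-vertices.* Call an unspoiled block *exposed* if at least $k-1$ of its $v$-vertices lie outside $V(x)$. Suppose that $mr$ blocks are exposed. Then, for some $s$, there are $r$ exposed blocks in which all $v$-vertices with positions in $J_s$ are uncovered. Spare the probes of these blocks in $U_s$.

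By Lemma 1(b) and (d), each remaining exchange cycle consists of a spared probe together with either uncovered $v$-vertices or the extra vertices of its pendant cycle. The lock on the probe is closed, so its pendant cycle is not in $x$. By Lemma 1(a), those extra vertices are also uncovered. Hence $R(x)\le r$, a contradiction. Fewer than $mr$ blocks are exposed.

*Step 3: the remaining blocks are covered in the small way.* Consider a block that is neither spoiled nor exposed. In all but at most $k-2$ of its tracks, $x$ covers every $v$-vertex. We show by induction on $i$ that $X_i\in x$ in each such track.

The vertex $u_i$ lies on a cycle of $x$ that avoids $v_i$, namely $(u_1,P)$ if $i=1$ and $X_{i-1}$ otherwise. The cycle of $x$ through $v_i$ contains no global vertex, since the block is unspoiled. It contains no probe, since the lock on the probe is closed, and it contains no lock vertex, by Lemma 1(b). By Lemma 1(c) it is $X_i$ or $Y_i$. As $Y_i$ contains $u_i$, it must be $X_i$.

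Thus $x$ contains no link or pendant cycle of such a track, and by Lemma 1(a) it covers none of the track's extra vertices. It follows that $x$ covers at most $kL^2+O(L)$ vertices of the block.

The number of spoiled or exposed blocks is at most $r+(k-1)\gamma+mr\le k^2\gamma=N/L$, and each has $O(L^2)$ vertices. At most $N/L$ vertices lie outside the blocks. Adding these contributions proves the lemma. □

**Proof of Theorem 2.** Lemma 2 gives $Z^*=kr$. By Lemma 3 and (2), every plan with $R(x)>r$ satisfies
$$\frac{Z^D(x)}{Z^D}\le\frac1{k-1}+O(1/L).$$
By (2), $b/Z^D=1/k+O(1/L)$. Choose $L$, depending only on $k$ and $\varepsilon$, so that both error terms are at most $\varepsilon$. Then $C=|V|/r$ depends only on $k$ and $\varepsilon$. □

## 5 Small budgets and simple recourse

In this section we examine how the loss depends on the budget and on the recourse policy.

### 5.1 Small budgets

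A small budget limits the number of transplants that robust optimality can cost. The elementary bound turns out to be tight up to the factor $1-(k-1)^{-2}$. We need one more property of $x^\circ$, which is proved in Appendix 7.2.

**Lemma 4** *If $|U|<\tau$, then $R(x^\circ,U)\ge\tau-|U|+1$.*

**Theorem 3** *Let $k\ge3$ and $0<\theta<1/(k+1)$.*

*(a) Every instance with $b\le\theta Z^D$ has a robust optimal plan $x$ with $Z^D(x)\ge\big(1-(k-1)\theta\big)Z^D$.*

*(b) For every $\varepsilon>0$ there is an instance with $b\le\theta Z^D$ in which every robust optimal plan $x$ satisfies*
$$Z^D(x)\le\Big(1-\Big(k-1-\frac1{k-1}\Big)\theta+\varepsilon\Big)Z^D.$$

**Proof.** (a) If $Z^*=0$, take a plan of maximum size. Otherwise a robust optimal plan $x$ covers more than $b$ vertices, and deleting $b$ of them shows that $Z^*\le Z^D(x)-b$. A plan of maximum size loses at most $b$ cycles, so $Z^*\ge Z^D-kb$. Hence $Z^D(x)\ge Z^D-(k-1)b$.

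(b) Take the instance $(D,b)$ of Section 4, and let $Z_0$ be its deterministic optimum. Add a disjoint complete digraph on $n=\lceil b/\theta\rceil-Z_0$ vertices. By (2), $Z_0/b\to k$ as $L\to\infty$. Since $1/\theta>k+1$, we have $n\ge b+2$ for large $L$. Any set of at least two new vertices can be covered by cycles of length $2$ and $3$. In particular, the new deterministic optimum is $\lceil b/\theta\rceil$.

Extend $x^\circ$ so that it covers all new vertices. If $e$ new vertices fail, then at most $\tau-r-e$ vertices of $D$ fail. By Lemma 4, the recourse value is at least
$$(n-e)+(r+e+1)=n+r+1.$$
On the other hand, a plan whose part in $D$ has robust value at most $r$ has robust value at most $n+r$. So Lemma 3 applies to the part in $D$ of every robust optimal plan. By (2), such a plan falls short of the deterministic optimum by at least
$$N\big(k(k-2)L^2-O(L)\big)=\Big(k-1-\frac1{k-1}-O(1/L)\Big)b.$$
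Dividing by $\lceil b/\theta\rceil$ and taking $L$ large gives the claim. □

### 5.2 Simple recourse

Under the simple recourse policy of [7], failed cycles are not replaced. The robust value of a plan is then the number of vertices left after its $b$ largest cycles are removed.

**Proposition 3** *Let $k\ge3$. Under simple recourse, every instance has a robust optimal plan $x$ with $Z^D(x)\ge(2/k)Z^D$, and the constant $2/k$ is best possible.*

**Proof.** Let $Z'$ be the robust optimum under simple recourse. If $Z'=0$, take a plan of maximum size. Otherwise a robust optimal plan $x$ has more than $b$ cycles, so $Z^D(x)\ge Z'+2b$. Also $Z^D\le Z'+kb\le(k/2)(Z'+2b)$, which gives the bound.

For tightness, take $n$ disjoint 2-cycles $(a_i,a_i')$. For each $i<n$, add a $k$-cycle through $a_i'$, $a_{i+1}$ and $k-2$ new vertices. There are no other cycles, and the only plan with at least $n$ cycles consists of the 2-cycles. For $b=n-1$ it is therefore the only plan of positive robust value. It covers $2n$ vertices, while $Z^D\ge k(n-1)$. □

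Since $1/(k-1)<2/k$ for $k\ge3$, the more flexible policy can sacrifice a larger share of the planned transplants. For $k=3$, the worst-case share tends to one half under full recourse and to one third under simple recourse.

## 6 Conclusions

We have determined all simultaneous guarantees for the robust and deterministic objectives under full recourse, in unweighted pools with bounded cycle length and an arbitrary budget. The compatibility of the two objectives for pairwise exchange, observed in [7], fails for longer cycles as completely as Propositions 1 and 2 allow. Our instances are large and highly structured, and they do not contradict the favorable experiments of [7]. They show that an explanation of those experiments must use properties of the pools or of the budget.

Three questions remain open here. The first is the exact dependence on the failure rate, for which Theorem 3 leaves a gap. The second is the corresponding trade-off for back-arcs recourse. The third concerns altruistic donors. Our negative results remain valid when they are allowed. The proofs of Propositions 1 and 2 also apply to chains of at most $k$ vertices if both objectives count the altruist, but we make no claim about the exact constants when altruists are not counted.

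## 7 Appendix

### 7.1 Proof of Lemma 1

(a) Extra vertices have in-degree and out-degree one. A cycle through one of them therefore contains all $k$ vertices of its link or pendant cycle, in order, and has no room for others.

(b) Each vertex of $P$ other than $p$ has a single in-neighbor. Each vertex of $P$ other than its two ends has a single out-neighbor. So an exchange cycle through a vertex of $P-p$ contains all of $P$ and exactly one more vertex, an out-neighbor of the last vertex of $P$. This gives the cycles $(z,P)$. In the same way, an exchange cycle through a vertex of $P'-p'$ is $(q,P')$.

Any other exchange cycle avoids $q$, because the in-neighbors of $q$ are the last vertices of $P$ and $P'$, which differ from $p$ and $p'$ since $k\ge3$. If it meets the lock, it contains $p$ or $p'$. The only remaining out-neighbor of each of these is the other, so the cycle is $(p,p')$.

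(c) By (a), we may assume that the cycle has no extra vertex. Every arc leaving a block ends at a global vertex, and every arc between two tracks of a block goes to the later track. Hence the cycle lies among the $u$-vertices, $v$-vertices and hubs of one track.

Arcs among the $u$- and $v$-vertices go forward in the order $u_1,v_1,u_2,v_2,\dots$, so the cycle contains a hub of some $H_i$. As it avoids extra and global vertices, it contains all of $H_i$ and the neighbors of $H_i$ on $X_i$. These are $k$ vertices, and the cycle is $X_i$.

(d) Let $K$ be such a cycle. It contains no hub. By (a), its extra vertices can only belong to the pendant cycle of a probe, since $U_s^0$ meets every link.

Because the hubs are deleted, a cycle through a reserve vertex must follow its path to the end and continue to a target of that reserve. We can thus exclude vertices from $K$ in the following order.

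1. The hub reserve, the lock reserve and the selector reserves $t\ne s$. Their targets are deleted or lie in locks.
2. The class $W_s$. Its out-neighbors are hubs, vertices of $O_s\subseteq U_s^0$, and vertices of the selector reserves $t<s$.
3. The selector reserve $s$, whose targets form $W_s$.
4. The undeleted $u$-vertices. An out-neighbor of such a vertex is the deleted $v$-vertex of its link, a hub, a lock vertex, or a vertex of a selector reserve.
5. The link reserve, whose targets are $u$-vertices.

What remains are the probes, their pendant cycles, and the $v$-vertices with positions in $J_s$. No arc among these joins two blocks, and the arcs between $v$-vertices form an acyclic graph. The statement follows. □

### 7.2 Proof of Lemma 4

Put $d=\tau-|U|\ge1$ and use the notation of Section 4.3. If $w>\sigma$, then (4) and (5) give $R(x^\circ,U)\ge f\ge d+1$.

We may therefore assume $0\le w\le\sigma\le(m-1)T$, so that at least $mT$ paths survive in every reserve. Start from the recourse plan used to prove (5). It lies inside the cells of positive deficit and covers at least $f$ vertices of $S$.

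Suppose first that $\sigma\ge1$. Take a maximal family of disjoint pairs of surviving selector vertices, with the two vertices of each pair in different classes. The unpaired survivors lie in one class, so there are at most $T$ of them. The number of pairs is thus between $\sigma/2$ and $mT/2$. Each pair extends, by its own path of a selector reserve, to a $k$-cycle inside $S$ that avoids all cells. Hence
$$R(x^\circ,U)\ge f+k\sigma/2>f+\sigma\ge d.$$

It remains to treat $\sigma=w=0$. Then $f=d\ge1$, and we must gain one vertex.

1. If a link or lock has positive deficit, its cycle can be chosen with more vertices of $S$ than its deficit. A link has two such vertices. A lock of deficit $1$ offers at least two, and a lock of deficit $2$ offers $(q,P')$, which has $k\ge3$.
2. If the pendant cycle of a hub has positive deficit, replace it by the cycle formed by that hub and a path of the hub reserve.
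3. Otherwise no link has positive deficit, and the pendant cycle of some probe does. Choose a class $W_s$ with a survivor. If all $v$-vertices of the probe's block with positions in $J_s$ survive, replace the pendant cycle by the $k$-cycle through the probe and these vertices. If one of them fails, then the $u$-vertex of its link survives, because $w=0$. Add the cycle formed by this $u$-vertex, a survivor of $W_s$ and a path of selector reserve $s$.

In each case $R(x^\circ,U)\ge f+1=d+1$. □
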